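\documentclass[12pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,mathtools,xcolor,enumerate,tikz-cd}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathrm D}
\newcommand{\Cat}{\mathsf C}
\newcommand{\Top}{\mathsf{Top}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Rplus}{{\mathbb R_{\geq0}}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\saw}{\sigma_{\mathrm{saw}}}
\newcommand{\define}[1]{{\bf\boldmath #1}}
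\newcommand{\exmath}[1]{\tag*{\textcolor{gray}{$#1$}}}

\title[Lyapunov stability with comparison systems]{Categorical Lyapunov stability with comparison systems:\\ Continuous and smooth converse theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ames, Mattenet and Moeller characterize the stable equilibria of an $\F$-coalgebra by lax maps to a stationary system. Their converse theorem assumes the existence of suprema, and its conclusion can fail for continuous and for smooth maps. We replace the stationary system by a comparison system, prove a Lyapunov theorem and a converse that contain theirs, and remove the hypothesis on suprema in two settings. For continuous systems on metric spaces, in continuous or discrete time, stability is equivalent to the existence of a continuous positive definite lax map to a fixed system on the half-line. For locally Lipschitz vector fields on complete Riemannian manifolds, a compact set is stable if and only if $\dot V\leq\sigma(V)$ for some time-independent positive definite $V$ of class $C^\infty$ and some stable scalar equation $\dot y=\sigma(y)$ with unique solutions. Locally, $\sigma$ can be given any prescribed modulus of continuity weaker than Lipschitz, and it can be Lipschitz if $V$ is only required to be $C^k$ with $k$ finite. A smooth planar example shows that a $C^\infty$ function $V$ and a Lipschitz $\sigma$ cannot always be had together.
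\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

An equilibrium of a differential equation $\dot x=f(x)$ is stable when solutions that begin close to it stay close. Lyapunov's method establishes this without solving the equation. It is enough to find a positive definite function $V$ with $\dot V\leq0$, where $\dot V=dV\cdot f$. A converse theorem asserts that such a certificate always exists. Its value depends on the regularity it gives to $V$, since checking the certificate means differentiating it.

Asymptotically stable equilibria have smooth certificates, by the work of Massera and Kurzweil; see \cite{Kellett,TP}. For equilibria that are merely stable, the classical converse theorems give a function that either depends on time or is only semicontinuous \cite{KV,BR}. This cannot be avoided, because a stable equilibrium of a smooth vector field may have no continuous time-independent Lyapunov function \cite{AS,BR}.

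Building on \cite{CLT1,MJ}, Ames, Mattenet and Moeller \cite{CLT2} extended Lyapunov's method to coalgebras $f\colon E\to\F E$ of an endofunctor. Their certificates take values in an ordered object $R$, which carries a stationary system $0_R$ playing the role of $\dot y=0$.

\begin{thm*}[{\cite[Theorems 5.10 and 7.7]{CLT2}}]
Let $f$ be a system with a solution flow in a monoidal setting for dynamic stability. An equilibrium $x^*$ is stable if some positive definite $V\colon E\to R$ satisfies $\F V\circ f\leq0_R\circ V$. The converse holds if the setting is a converse setting, $f$ is $T$-complete, and $R$ has local suprema commuting with whiskering.
\end{thm*}

The last hypothesis provides the morphism $V(x)=\sup_t\|\phi_t(x)\|$, where $\phi$ is the flow. It is satisfied in the category of sets. Once morphisms are required to be continuous or smooth, the classical counterexamples show that the conclusion itself fails. So the characterization does not reach continuous or smooth certificates for vector fields.

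In this paper we recover the converse in these cases by letting the target system move. We ask for a lax square
\begin{equation}\label{eq:square}
\begin{tikzcd}
E \arrow[r,"V"] \arrow[d,"f"'] & R \arrow[d,"\sigma"] \arrow[dl,Rightarrow]\\
\F E \arrow[r,"\F V"'] & \F R
\end{tikzcd}
\qquad\qquad\textcolor{gray}{dV\cdot f\leq\sigma(V)}
\end{equation}
in which $\sigma$ is any stable system satisfying a comparison lemma. That such a square implies stability is Corduneanu's comparison method (see \cite{Brauer}). Categorical forms of it appear in \cite[Section 4]{CLT2} and in the later work of Moeller and Ames \cite[Theorem 26]{MA}. Our concern is necessity. The systems $\sigma$ that we construct push \emph{away} from $0$, and they are stable only because they have equilibria accumulating at $0$ and at infinity.

\begin{thm*}[Lyapunov theorem with comparison systems, cf.\ Theorems \ref{thm:formal} and \ref{thm:top}]
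Let $f$ be a system with a solution flow in a monoidal setting for dynamic stability.
\begin{enumerate}
\item If a positive definite $V$ satisfies \eqref{eq:square} for a stable comparison system $\sigma$, then $x^*$ is stable.
\item Suppose that $\F$ preserves inequalities and that the comparison system $\sigma$ is the derivative of its flow. Then such a $V$ exists if and only if some positive definite morphism obeys the estimate prescribed by $\sigma$ and has an envelope, which is a single supremum weighted by the flow of $\sigma$.
\item Suppose that $\F$ is an endofunctor of $\Top$ preserving inequalities, $E$ is a metric space, $R=\Rplus$, and the time monoid has a proper continuous homomorphism to $\Rplus$. Then there is a system $\saw$, the derivative of a stable flow independent of $E$ and $f$, such that every stable $x^*$ admits a continuous positive definite $V$ satisfying \eqref{eq:square} with $\sigma=\saw$.
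\end{enumerate}
\end{thm*}

The case $\sigma=0_R$ of (1) and (2) gives the theorem of \cite{CLT2}. Part (3) assumes no suprema, and in continuous or discrete time it combines with (1) into an equivalence. For vector fields we can make $V$ smooth, and we determine what this costs in the regularity of $\sigma$.

\begin{thm*}[Smooth converse Lyapunov theorem, cf.\ Theorems \ref{thm:smooth} and \ref{thm:sharp}]
Let $f$ be a locally Lipschitz vector field on a connected complete Riemannian manifold. A nonempty compact set is stable if and only if $dV\cdot f\leq\sigma(V)$ for some positive definite $V$ of class $C^\infty$ and some continuous $\sigma$ for which $\dot y=\sigma(y)$ is stable and has unique solutions. More precisely, the following table records which pairs $(V,\sigma)$ exist for every stable compact set.
\begin{center}\upshape
\begin{tabular}{lll}
$V$ & $\sigma$ (regularity is local) & always exists\\ \hline
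$C^\infty$ & any given modulus $r\ell(r)$ with $\ell(0^+)=\infty$ & yes\\
$C^k$, any given $k<\infty$ & Lipschitz & yes\\
continuous & $C^\infty$, independent of $f$ & yes\\ \hline
$C^\infty$ & Lipschitz & no\\
locally H\"older & differentiable & no\\
continuous & $\sigma\leq0$ & no
\end{tabular}
\end{center}
When $V$ is not differentiable, the inequality is read in its integrated form. One $C^\infty$ vector field on $\R^2$ witnesses all three negative entries.
\end{thm*}

The last row is classical. To our knowledge the other rows are new. The positive entries also hold for arbitrary switching within a uniformly locally Lipschitz family of vector fields, with a common $V$. Stability is meant in the global sense of \cite{CLT2}, and Remark \ref{rmk:local} gives the local version.

Several earlier results are close to ours. Gr\"une \cite{Gruene} and Jagt and Peet \cite{JP} start from an estimate of the solutions by a given scalar flow and construct a possibly discontinuous $V$ that certifies it. Our envelope is a point-free form of their function, which in turn follows Yoshizawa. The difficulty in the present problem is to find a scalar flow for which a regular $V$ exists. For the invariance of one set, Konda, Ames and Coogan \cite{KAC} prove that a scalar comparison inequality is necessary when the set is compact and cut out by a sufficiently smooth function at a regular value; see also \cite{MC}. We need infinitely many invariant sets at once, and have no control over their boundaries. We handle them with Lieberman's regularized distance \cite{Lieberman}. A different categorical treatment of Lyapunov's sufficient condition is given by Wang \cite{Wang}.

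\subsection{Overview of the paper}
Section \ref{sec:review} recalls what we need from \cite{CLT1,CLT2}. Section \ref{sec:comparison} introduces comparison systems and proves the formal part of the theory. Section \ref{sec:metric} proves the converse on metric spaces, and Section \ref{sec:manifolds} proves it on manifolds. Section \ref{sec:sharp} constructs the planar example.

\section{Reviewing Settings for Dynamic Stability}\label{sec:review}

A \define{monoidal setting for dynamic stability} \cite[Definition 5.1]{CLT2} includes the following data, and the formal arguments below use only these.
\begin{itemize}
\item A category $\Cat$ with finite products, an object $E$, and a monoid $(T,\oplus,0_\oplus)$.
\item An endofunctor $\F$ of $\Cat$. A \define{system} on $X$ is a morphism $X\to\F X$.
\item A pointed object $R$ such that $R$ and $\F R$ are \define{posetal}: the hom-sets into them are partially ordered, and precomposition preserves the order.
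\item Systems $\LL_A\colon T\times A\to\F(T\times A)$, natural in $A$, which run the unit clock on $T$ and hold $A$ fixed, and stationary systems $0_A\colon A\to\F A$.
\end{itemize}
We also fix a \define{norm} $\|\cdot\|\colon E\to R$, the distance to a point or generalized element $x^*$ of $E$.

We write morphisms using variables. An inequality between two formulas is an inequality between the morphisms that they denote, and so it is preserved by substitution. This does not require $\Cat$ to be concrete.

\begin{defn}
A \define{$T$-flow} is an action $\phi\colon T\times E\to E$, written $\phi_t(x)$. It is a \define{solution flow} of $f\colon E\to\F E$ if $\F\phi\circ\LL_E=f\circ\phi$. Its \define{derivative} is
\[
\D\phi=\F\phi\circ\LL_E\circ\iota_E,\qquad\text{where }\iota_E(x)=(0_\oplus,x).
\]
\end{defn}

Since $\phi\circ\iota_E=\id_E$, a solution flow of $f$ satisfies $\D\phi=f$.

\begin{defn}
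A morphism $R\to R$ is \define{class $\K$} if it is an order automorphism fixing the distinguished point. We call $x^*$ \define{stable} if $\|\phi_t(x)\|\leq\alpha(\|x\|)$ for some class $\K$ morphism $\alpha$. We call $V\colon E\to R$ \define{positive definite} if $\underline\alpha(\|x\|)\leq V(x)\leq\overline\alpha(\|x\|)$ for some class $\K$ morphisms $\underline\alpha,\overline\alpha$.
\end{defn}

In all our concrete results $R=\Rplus$, and the class $\K$ functions are the increasing homeomorphisms of $\Rplus$.

Two of the axioms in \cite{CLT2} will be referred to by name.
\begin{itemize}
\item[\textbf{D4$'$:}] If $\gamma\colon T\times A\to R$ satisfies $\F\gamma\circ\LL_A\leq0_R\circ\gamma$, then $\gamma(t,a)\leq\gamma(0_\oplus,a)$.
\item[\textbf{D9:}] If $g\leq h\colon A\to R$, then $\F g\leq\F h$.
\end{itemize}
Every monoidal setting satisfies \textbf{D4$'$}. A \define{converse setting} also satisfies \textbf{D9} and two unit axioms \textbf{D7} and \textbf{D8}. These imply that the trivial flow $\pi\colon T\times R\to R$ has $\D\pi=0_R$ \cite[Lemma 7.3]{CLT2}. A system $f$ is \define{$T$-complete} if every morphism $A\to E$ extends along $\iota_A$ to a unique map of systems $\LL_A\to f$.

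Finally, $R$ has \define{local suprema commuting with whiskering} if every $h\colon B\times A\to R$ that has an upper bound $A\to R$ has a least one, $\sup_Bh$, whose formation commutes with substitution in $A$ \cite[Definitions 15 and 16]{CLT1}.

\section{Lyapunov's Theorem with Comparison Systems}\label{sec:comparison}

Throughout this section, $f\colon E\to\F E$ is a system with a solution flow $\phi$ in a monoidal setting for dynamic stability. The following notion is a version, for flows, of the measurement objects of \cite{MA}.

\begin{defn}
A \define{comparison system} consists of a system $\sigma\colon R\to\F R$ and a $T$-flow $\beta$ on $R$ satisfying:
\begin{itemize}
\item[\textbf{C1:}] (monotonicity) If $r\leq r'\colon A\to R$, then $\beta_t(r)\leq\beta_t(r')$.
\item[\textbf{C2:}] (comparison) If $\gamma\colon T\times A\to R$ satisfies $\F\gamma\circ\LL_A\leq\sigma\circ\gamma$, then $\gamma(t,a)\leq\beta_t(\gamma(0_\oplus,a))$.
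\end{itemize}
It is \define{exact} if $\D\beta=\sigma$, and \define{stable} if $\beta_t(r)\leq\kappa(r)$ for some class $\K$ morphism $\kappa$.
\end{defn}

\begin{example}[The stationary system]\label{ex:stationary}
By \textbf{D4$'$}, the pair $(0_R,\pi)$ is a stable comparison system. It is exact in any converse setting.
\end{example}

\begin{example}[Continuous time]\label{ex:germs}
Let $\Cat=\Top$ and $T=R=\Rplus$. Let $\F X$ be the set of germs at $0$ of continuous curves $[0,\varepsilon)\to X$, with the indiscrete topology. Order $\F R$ by comparing representatives near $0$, and order maps pointwise. The unit clock is $t\mapsto[s\mapsto s+t]$, the stationary systems are the constant germs, and the laxator $\F X\times\F Y\to\F(X\times Y)$ pairs germs. Thus $\LL_A(t,a)=[s\mapsto(s+t,a)]$. Every continuous semiflow $\phi$ is a solution flow of $\D\phi(x)=[s\mapsto\phi_s(x)]$.

Every flow $\beta$ on $R$ satisfying \textbf{C1} gives an exact comparison system $(\D\beta,\beta)$. Indeed, the hypothesis of \textbf{C2} says that for each $(t,a)$ we have $\gamma(s+t,a)\leq\beta_s(\gamma(t,a))$ for all small $s$. Fix $a$, and consider the interval of those $t$ for which the conclusion of \textbf{C2} holds throughout $[0,t]$. It contains $0$, it is closed by continuity, and it has no largest element by the hypothesis and \textbf{C1}. So it is all of $\Rplus$.

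Taking $\beta=\pi$ gives \textbf{D4$'$}. The remaining axioms of a converse setting are immediate from the definitions and $\F1=1$. The same interval argument, with equalities, shows that $\D\phi$ is $T$-complete when the state space is Hausdorff.
\end{example}

\begin{example}[Discrete time with switching]\label{ex:discrete}
Let $\Cat=\Top$, $R=\Rplus$ and $\F X=X^I$ for a nonempty finite set $I$, with all orders pointwise. Let $T$ be the free monoid on $I$, and let $\LL_A(t,a)=(i\oplus t,a)_{i\in I}$. A system is a family of continuous maps $f_i\colon E\to E$, and its solution flow applies words in these maps. When $I$ has one element, this is ordinary discrete time. Again every flow $\beta$ satisfying \textbf{C1} gives an exact comparison system $(\D\beta,\beta)$, by induction on the length of $t$.
\end{example}

\begin{defn}
For a system $\sigma$ on $R$, a \define{$\sigma$-Lyapunov morphism} is a positive definite $V\colon E\to R$ with $\F V\circ f\leq\sigma\circ V$. For a flow $\beta$ on $R$, we call $x^*$ \define{$\beta$-stable} if
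\[
\underline\alpha(\|\phi_t(x)\|)\leq\beta_t(\overline\alpha(\|x\|))
\]
for some class $\K$ morphisms $\underline\alpha,\overline\alpha$.
\end{defn}

The second term is adapted from \cite{JP}. Note that $\pi$-stability is the same as stability. The integrated form of \eqref{eq:square} is the lax square
\begin{equation}\label{eq:flow}
\begin{tikzcd}
T\times E \arrow[r,"\id\times V"] \arrow[d,"\phi"'] & T\times R \arrow[d,"\beta"] \arrow[dl,Rightarrow]\\
E \arrow[r,"V"'] & R
\end{tikzcd}
\qquad\qquad\textcolor{gray}{V(\phi_t(x))\leq\beta_t(V(x))}
\end{equation}
The passage between the two squares follows the argument given in \cite{CLT2} for $\beta=\pi$.

\begin{lem}\label{lem:local}
Let $V\colon E\to R$ be a morphism.
\begin{enumerate}
\item If $(\sigma,\beta)$ is a comparison system, then \eqref{eq:square} implies \eqref{eq:flow}.
\item If \textbf{D9} holds and $\beta$ is any flow on $R$, then \eqref{eq:flow} implies \eqref{eq:square} with $\sigma=\D\beta$.
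\end{enumerate}
\end{lem}

\begin{proof}
For (1), put $\gamma=V\circ\phi$. Then $\F\gamma\circ\LL_E=\F V\circ f\circ\phi\leq\sigma\circ\gamma$, so \textbf{C2} applies. For (2), apply $\F$ to \eqref{eq:flow} and precompose with $\LL_E\circ\iota_E$. By naturality of $\LL$,
\[
\F V\circ f=\F V\circ\D\phi\leq\F\beta\circ\F(\id\times V)\circ\LL_E\circ\iota_E=\F\beta\circ\LL_R\circ\iota_R\circ V=\D\beta\circ V.\qedhere
\]
\end{proof}

\begin{defn}
A \define{$\beta$-envelope} of $g\colon E\to R$ is a morphism $V\colon E\to R$ such that, for all $x\colon A\to E$ and $r\colon A\to R$,
\[
V(x)\leq r\ \text{ in }\Cat(A,R)\quad\Longleftrightarrow\quad g(\phi_t(x))\leq\beta_t(r)\ \text{ in }\Cat(T\times A,R).
\]
\end{defn}

So $V(x)$ is the lowest initial value from which the comparison system stays above $g$ along the trajectory of $x$.

\begin{thm}[Lyapunov theorem with comparison systems]\label{thm:formal}
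Let $(\sigma,\beta)$ be a comparison system.
\begin{enumerate}
\item If there is a $\sigma$-Lyapunov morphism, then $x^*$ is $\beta$-stable. If moreover $(\sigma,\beta)$ is stable, then $x^*$ is stable.
\item Assume \textbf{D9} and that $(\sigma,\beta)$ is exact. There is a $\sigma$-Lyapunov morphism if and only if some positive definite $g$ has a $\beta$-envelope and satisfies $g(\phi_t(x))\leq\beta_t(\alpha(\|x\|))$ for a class $\K$ morphism $\alpha$. The envelope is then the least $\sigma$-Lyapunov morphism above $g$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $V$ be a $\sigma$-Lyapunov morphism. Lemma \ref{lem:local} and \textbf{C1} give
\begin{equation}\label{eq:chain}
\underline\alpha(\|\phi_t(x)\|)\leq V(\phi_t(x))\leq\beta_t(V(x))\leq\beta_t(\overline\alpha(\|x\|)).
\end{equation}
If $\beta_t\leq\kappa$, then $\underline\alpha^{-1}\circ\kappa\circ\overline\alpha$ witnesses stability. This proves (1).

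Such a $V$ is its own envelope. Indeed, $V(x)\leq r$ implies $V(\phi_t(x))\leq\beta_t(r)$ by \eqref{eq:flow} and \textbf{C1}, and substituting $t=0_\oplus$ gives the reverse implication. Together with \eqref{eq:chain}, this proves the ``only if'' part of (2).

Now let $g$ be as in (2), with envelope $V$. Taking $r=V(x)$ in the definition gives
\begin{equation}\label{eq:unit}
g(\phi_t(x))\leq\beta_t(V(x)),
\end{equation}
and in particular $g\leq V$. Taking $r=\alpha(\|x\|)$ gives $V(x)\leq\alpha(\|x\|)$. Hence $V$ is positive definite. Substituting $s\oplus t$ in \eqref{eq:unit} yields
\[
g(\phi_s(\phi_t(x)))\leq\beta_s(\beta_t(V(x))).
\]
The defining property of the envelope, with $A=T\times E$, turns this into \eqref{eq:flow}. By Lemma \ref{lem:local}, $V$ is a $\sigma$-Lyapunov morphism. If $V'\geq g$ is another one, then $g(\phi_t(x))\leq V'(\phi_t(x))\leq\beta_t(V'(x))$, and so $V\leq V'$.
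\end{proof}

\begin{cor}\label{cor:sup}
Assume \textbf{D9} and that $R$ has local suprema commuting with whiskering. Let $(\sigma,\beta)$ be an exact comparison system admitting a morphism $\beta^\flat\colon T\times R\to R$ such that $\beta^\flat_t(y)\leq r$ if and only if $y\leq\beta_t(r)$, for all generalized elements $t,y,r$. Then $x^*$ is $\beta$-stable if and only if there is a $\sigma$-Lyapunov morphism.
\end{cor}

\begin{proof}
Suppose that $x^*$ is $\beta$-stable, and put $g=\underline\alpha(\|\cdot\|)$. Then $\beta^\flat_t(g(\phi_t(x)))$ is bounded above by $\overline\alpha(\|x\|)$. Its supremum over $T$ commutes with substitution, so it is a $\beta$-envelope of $g$. Both directions now follow from Theorem \ref{thm:formal}.
\end{proof}

For Example \ref{ex:stationary} we may take $\beta^\flat=\pi$. Theorem \ref{thm:formal}(1) and Corollary \ref{cor:sup} then give the theorem of \cite{CLT2} quoted in the introduction.

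\section{Converse Lyapunov Theorem on Metric Spaces}\label{sec:metric}

A supremum of continuous functions over all time need not be continuous, but a discounted supremum of bounded ones is. We choose a comparison flow that supplies the discount and is still stable.

\begin{defn}
A \define{topological setting} is a monoidal setting for dynamic stability on $\Top$ that satisfies \textbf{D9} and the following conditions.
\begin{itemize}
\item[\textbf{T1:}] (measurement) $R=\Rplus$, with the pointwise order on maps.
\item[\textbf{T2:}] (space) $E$ is a metric space, and $\|x\|=d(x,x^*)$ for a nonempty subset $x^*$.
\item[\textbf{T3:}] (time) $T$ is equipped with a continuous homomorphism $\tau\colon T\to(\Rplus,+)$ such that each $\tau^{-1}[0,m]$ is compact.
\end{itemize}
The \define{sawtooth flow} on $R$ is given by $\beta_t(0)=0$ and
\[
\beta_t\big(2^n(1+u)\big)=2^n\big(1+\min\{1,e^{\tau(t)}u\}\big),\qquad n\in\Z,\ u\in[0,1].
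\]
The \define{sawtooth system} is $\saw=\D\beta$.
\end{defn}

This formula defines a continuous flow that satisfies \textbf{C1} and $y\leq\beta_t(y)\leq2y$. In continuous time its right derivative at $y>0$ is $y-2^{\lfloor\log_2y\rfloor}$. With $E$ as in \textbf{T2}, Examples \ref{ex:germs} and \ref{ex:discrete} are topological settings, where $\tau$ is the identity and the word length respectively. In both, $(\saw,\beta)$ is a stable comparison system.

\begin{thm}[Continuous converse Lyapunov theorem]\label{thm:top}
Let $f$ be a system with a solution flow in a topological setting. If $x^*$ is stable, then there is a $\saw$-Lyapunov morphism. If $(\saw,\beta)$ satisfies \textbf{C2}, as it does in Examples \ref{ex:germs} and \ref{ex:discrete}, the two conditions are equivalent.
\end{thm}

The proof begins by cutting the state space into shells. This step will be used again in the next section.

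\begin{lem}\label{lem:shells}
Let $E$ and $x^*$ be as in \textbf{T2}. Let a monoid act on $E$ by continuous maps $\phi_t$, with $\|\phi_t(x)\|\leq\alpha(\|x\|)$ for a class $\K$ function $\alpha$. Then there are numbers $w_n>0$ with $w_{n+1}\geq2w_n$, and closed forward-invariant sets $K_n$, for $n\in\Z$, such that
\begin{equation}\label{eq:shells}
\{\|x\|\leq2w_{n-1}\}\subseteq K_n\subseteq\{\|x\|\leq w_n\}.
\end{equation}
Moreover, let $(r_n)_{n\in\Z}$ increase strictly from $0$ to $\infty$. If $V=0$ on $\bigcap_nK_n$ and $r_n\leq V\leq r_{n+1}$ on each $K_{n+1}\setminus K_n$, then $V$ is positive definite.
\end{lem}

\begin{proof}
We may assume $\alpha\geq\id$. Define $w_n$ for all $n\in\Z$ by $w_0=1$ and $w_{n+1}=\alpha(2w_n)$. The sets
\[
K_n=\{x:\|\phi_t(x)\|\leq w_n\text{ for all }t\}
\]
are closed, forward-invariant, and satisfy \eqref{eq:shells}. Their union is $E$ and their intersection is $\{\|x\|=0\}$. On $K_{n+1}\setminus K_n$ we have $w_{n-1}<\|x\|\leq w_{n+1}$. So we may take for $\underline\alpha$ and $\overline\alpha$ the piecewise linear functions with $\underline\alpha(w_{n+1})=r_n$ and $\overline\alpha(w_{n-1})=r_{n+1}$.
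\end{proof}

Note that \eqref{eq:shells} implies $\emptyset\neq K_n\subseteq\inter K_{n+1}$.

\begin{proof}[Proof of Theorem \ref{thm:top}]
Take $K_n$ and $w_n$ from Lemma \ref{lem:shells}, and define
\[
u_n(x)=\min\{1,d(x,K_n)/w_n\},\qquad h_n(x)=\sup_{t\in T}e^{-\tau(t)}u_n(\phi_t(x)).
\]
The supremum over the compact set $\tau^{-1}[0,m]$ is continuous in $x$, and it differs from $h_n$ by at most $e^{-m}$. Hence $h_n\colon E\to[0,1]$ is continuous. It vanishes on $K_n$ by invariance. It equals $1$ off $K_{n+1}$, since there $d(x,K_n)\geq\|x\|-w_n>w_n$. Since $\tau$ is a homomorphism,
\[
h_n(\phi_t(x))=e^{\tau(t)}\sup_se^{-\tau(s\oplus t)}u_n(\phi_{s\oplus t}(x))\leq e^{\tau(t)}h_n(x).
\]

Put $V=\sum_{n\in\Z}2^nh_n$. The sum over $n<0$ converges uniformly and the sum over $n\geq0$ is locally finite, so $V$ is continuous. It vanishes on $\bigcap_nK_n$ and equals $2^n(1+h_n)$ on $K_{n+1}\setminus K_n$. By Lemma \ref{lem:shells} it is positive definite.

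If $x\in K_{n+1}\setminus K_n$, then $\phi_t(x)\in K_{n+1}$, and therefore
\[
V(\phi_t(x))\leq2^n\big(1+h_n(\phi_t(x))\big)\leq2^n\big(1+\min\{1,e^{\tau(t)}h_n(x)\}\big)=\beta_t(V(x)).
\]
On $\bigcap_nK_n$ both sides vanish. Thus \eqref{eq:flow} holds, and $V$ is a $\saw$-Lyapunov morphism by Lemma \ref{lem:local}(2). The last assertion follows from Theorem \ref{thm:formal}(1).
\end{proof}

No compactness of $E$ or $x^*$ was used. In particular, the theorem applies to every jointly continuous semiflow on a Banach space.

\section{Converse Lyapunov Theorem on Manifolds}\label{sec:manifolds}

In this section $M$ is a connected complete Riemannian manifold without boundary, $x^*\subseteq M$ is a nonempty compact set, and $\|x\|=d(x,x^*)$.

\begin{defn}
A nonempty family $(f_i)_{i\in I}$ of vector fields on $M$ is \define{uniformly locally Lipschitz} if each point has a chart in which the $f_i$ share a bound and a Lipschitz constant. A \define{trajectory} is a finite concatenation of forward integral curves of the $f_i$. We call $x^*$ \define{stable} if there is a class $\K$ function $\alpha$ with $\|c(t)\|\leq\alpha(\|c(0)\|)$ for all trajectories $c$.
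\end{defn}

The sublevel sets of the norm are compact, so stability makes each $f_i$ forward complete. For a single vector field we thus recover the definition in Section \ref{sec:review}.

\begin{defn}
A \define{scalar system} is a continuous function $\sigma\colon\Rplus\to\R$ with $\sigma(0)=0$ such that $\dot y=\sigma(y)$ has a unique forward solution $\beta_t(y_0)$ from each $y_0\geq0$, defined for all $t\geq0$. It is \define{stable} if there is a class $\K$ function $\kappa$ with $\beta_t\leq\kappa$ for all $t$.
\end{defn}

By uniqueness, $\beta$ is continuous and monotone. The classical comparison theorem says that a $C^1$ function $\gamma\geq0$ with $\dot\gamma\leq\sigma(\gamma)$ satisfies $\gamma(t)\leq\beta_t(\gamma(0))$ \cite[Chapter III, Theorem 4.1]{Hartman}. Thus a scalar system gives an exact comparison system in the setting of Example \ref{ex:germs}, and a forward complete locally Lipschitz vector field $f$ gives a system there. When $V$ is $C^1$, each of \eqref{eq:square} and \eqref{eq:flow} is then equivalent to $dV\cdot f\leq\sigma(V)$.

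\begin{thm}[Smooth converse Lyapunov theorem]\label{thm:smooth}
Let $(f_i)$ be uniformly locally Lipschitz. Fix an integer $k\geq1$ and a function $\ell\colon(0,\infty)\to(0,\infty)$ with $\ell(r)\to\infty$ as $r\to0$. Then $x^*$ is stable if and only if there are a positive definite $V\colon M\to\Rplus$ and a stable scalar system $\sigma$ such that
\begin{equation}\label{eq:traj}
V(c(t))\leq\beta_t(V(c(0)))\quad\text{for all trajectories }c.
\end{equation}
The pair can be chosen to satisfy any one of the following conditions.
\begin{enumerate}[\upshape(a)]
\item $V$ is $C^\infty$, and on each bounded interval there is a constant $C$ such that $|\sigma(y)-\sigma(y')|\leq C|y-y'|\,\ell(|y-y'|)$ for all sufficiently close $y\neq y'$.
\item $V$ is $C^k$, and $\sigma$ is locally Lipschitz on $\Rplus$.
\item $V$ is continuous, and $\sigma$ is the $C^\infty$ function $\sigma_*(y)=e^{-1/y}\sin^2(\pi\log_2y)$, with $\sigma_*(0)=0$.
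\end{enumerate}
In cases {\upshape(a)} and {\upshape(b)} we have $dV\cdot f_i\leq\sigma(V)$ on $M$ for every $i$.
\end{thm}

We prove three lemmas first. Lemma \ref{lem:dist} smooths the distance to an invariant set while keeping Gr\"onwall's bound on its growth. Lemma \ref{lem:profile} describes functions that compress $\R$ into $(0,1)$. Lemma \ref{lem:urysohn} puts on each shell a real coordinate whose growth along trajectories is bounded above, and compresses it. The function $V$ is a weighted sum of the results.

The construction in the first lemma and its properties (1) and (2) follow Lieberman \cite{Lieberman}. We choose it because it commutes with translations. This is what yields (3), even though the vector field need not be small near $S$.

\begin{lem}\label{lem:dist}
Let $S\subseteq\R^N$ be nonempty and closed, and let $d_S$ be the Euclidean distance to $S$. There is a continuous $\delta=\delta_S\colon\R^N\to\Rplus$, smooth off $S$, such that:
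\begin{enumerate}
\item $\frac23d_S\leq\delta\leq2d_S$;
\item $|\partial^\nu\delta|\leq C_\nu\,\delta^{1-|\nu|}$ off $S$, for every multi-index $\nu$;
\item $d\delta\cdot X\leq3L\delta$ off $S$, for every $L$-Lipschitz vector field $X$ on $\R^N$ under which $S$ is forward-invariant.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\eta\geq0$ be smooth, with integral $1$ and support in the ball of radius $\frac12$. For $\varepsilon\geq0$ put
\[
G(x,\varepsilon)=\int d_S(x-\varepsilon z)\,\eta(z)\,dz.
\]
This is $1$-Lipschitz in $x$ and $\frac12$-Lipschitz in $\varepsilon$, and $G(x,0)=d_S(x)$. So $G(x,\cdot)$ has a unique fixed point $\delta(x)\in\Rplus$. It depends continuously on $x$ and satisfies $|\delta-d_S|\leq\delta/2$, which gives (1).

For $\varepsilon>0$ we can write $G(x,\varepsilon)=\int d_S(y)\,\varepsilon^{-N}\eta((x-y)/\varepsilon)\,dy$, so $G$ is smooth there. By the implicit function theorem, $\delta$ is smooth off $S$ and
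\begin{equation}\label{eq:implicit}
\nabla\delta(x)=\frac{\nabla_xG}{1-\partial_\varepsilon G}\big(x,\delta(x)\big),\qquad1-\partial_\varepsilon G\geq\tfrac12.
\end{equation}
A derivative of the kernel of order $j\geq1$ in $(x,\varepsilon)$ has integral zero and size $O(\varepsilon^{-N-j})$. It is supported where $|y-x|\leq\varepsilon/2$, and there $|d_S(y)-d_S(x)|\leq\varepsilon/2$. Hence the derivatives of $G$ of order $j$ are $O(\varepsilon^{1-j})$. Repeated differentiation of \eqref{eq:implicit} now gives (2), by induction on $|\nu|$.

Let $\psi$ be the flow of a vector field $X$ as in (3). Comparing the orbit of $y$ with the orbit of a nearest point of $S$ gives $d_S(\psi_t(y))\leq e^{Lt}d_S(y)$ for $t\geq0$. So $\nabla d_S\cdot X\leq Ld_S$ wherever $d_S$ is differentiable, which is almost everywhere. Since $|\nabla d_S|\leq1$, for $\varepsilon>0$ and almost every $z$ with $|z|\leq\frac12$ we get
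\[
\nabla d_S(x-\varepsilon z)\cdot X(x)\leq L\,d_S(x-\varepsilon z)+L\varepsilon/2.
\]
Integrating against $\eta$ at $\varepsilon=\delta(x)$ gives $\nabla_xG\cdot X(x)\leq\frac32L\delta(x)$. Then (3) follows from \eqref{eq:implicit}.
\end{proof}

\begin{defn}
A \define{rate} is a smooth even function $p\colon\R\to[1,\infty)$ that is nondecreasing on $\Rplus$, satisfies $|p'|\leq1$, and has bounded derivatives of every positive order. We associate to it the functions
\[
P(q)=\int_0^qp,\qquad\Theta(q)=\frac1{1+e^{-P(q)}},\qquad\omega(r)=r\,p(\log(1/r))\quad(0<r\leq1).
\]
Then $\Theta$ is a diffeomorphism $\R\to(0,1)$. Define $s\colon[0,1]\to\Rplus$ by $s(\Theta(q))=\Theta'(q)$ and $s(0)=s(1)=0$.
\end{defn}

The function $\omega$ is nondecreasing, because $p-p'\geq0$. It satisfies Osgood's condition $\int_0^1dr/\omega(r)=\infty$, because $p(q)\leq p(0)+|q|$.

\begin{lem}\label{lem:profile}
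Every rate $p$ has the following properties.
\begin{enumerate}
\item If $j\geq1$ and $0\leq m<\sup p$, then $e^{m|q|}\Theta^{(j)}(q)\to0$ as $|q|\to\infty$.
\item $|s(u)-s(u')|\leq8\,\omega(|u-u'|)$ for $u\neq u'$ in $[0,1]$.
\end{enumerate}
Moreover, there is an unbounded rate with $\omega(r)\leq r\ell(r)$ for all small $r$.
\end{lem}

\begin{proof}
The derivatives of positive order of $1/(1+e^{-P})$ with respect to $P$ are $O(e^{-|P|})$. So $\Theta^{(j)}(q)=O\big((1+|q|)^je^{-|P(q)|}\big)$. Since $|P(q)|/|q|\to\sup p$, this gives (1). In particular, $s$ is continuous on $[0,1]$.

We have $\Theta'=p\,\Theta(1-\Theta)$. At $u=\Theta(q)$ it follows that
\[
|s'(u)|=|\Theta''/\Theta'|=|p'/p+p\,(1-2\Theta)|\leq2p(q).
\]
Put $w=\min\{u,1-u\}$. Then $w\leq e^{-|P(q)|}\leq e^{-|q|}$, so $|s'(u)|\leq2p(\log(1/w))$. This bound is nonincreasing in $w$. Splitting an interval of length $r$ at $\frac12$, we find that the integral of $|s'|$ over it is at most
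\[
4\int_0^rp(\log(1/w))\,dw\leq4\int_0^r\big(p(\log(1/r))+\log(r/w)\big)\,dw=4\omega(r)+4r\leq8\omega(r).
\]
This proves (2).

Finally, choose a smooth $\chi\colon\R\to[0,1]$ with $0\leq\chi'\leq1$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[2,\infty)$. Choose numbers $b_1\geq1$ and $b_{j+1}\geq b_j+2$ such that $\ell(e^{-q})\geq j+1$ for $q\geq b_j$. Then $p(q)=1+\sum_{j\geq1}\chi(|q|-b_j)$ is an unbounded rate, and $p(q)\leq j+1\leq\ell(e^{-q})$ on $[b_j,b_{j+1}]$.
\end{proof}

\begin{lem}\label{lem:urysohn}
Let $K,Z\subseteq\R^N$ be disjoint closed sets with $K\neq\emptyset$. On the complement of $K\cup Z$ define $q=\log\delta_K-\log\delta_Z$, with the convention $\delta_\emptyset=1$.
\begin{enumerate}
\item The function $q$ is smooth. It tends to $-\infty$ at boundary points of $K$, and to $+\infty$ at boundary points of $Z$.
\item If $K$ is forward-invariant and $Z$ is backward-invariant under an $L$-Lipschitz vector field $X$, then $dq\cdot X\leq6L$.
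\item Let $p$ be a rate, and extend $u=\Theta\circ q$ by $0$ on $K$ and by $1$ on $Z$. If $m$ is an integer with $1\leq m<\sup p$, then $u$ is $C^m$ on $\R^N$, and $du=0$ on $K\cup Z$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (1) follows from Lemma \ref{lem:dist}(1). For (2), apply Lemma \ref{lem:dist}(3) to $K$ with $X$, and to $Z$ with $-X$.

For (3), note that $u$ is continuous by (1). Near a boundary point of $K$, the function $\delta_Z$ is smooth and positive, so $\delta_K$ is comparable to $e^{-|q|}$. Lemma \ref{lem:dist}(2) then gives $\partial^\nu q=O(e^{|\nu||q|})$ for $|\nu|\geq1$. The same holds near boundary points of $Z$. By the chain rule and Lemma \ref{lem:profile}(1), all derivatives of $u$ of orders $1,\dots,m$ tend to $0$ at the boundary of $K\cup Z$.

Now suppose that a continuous function is constant on each of $K$ and $Z$, is $C^1$ elsewhere, and has gradient tending to $0$ at the boundary of $K\cup Z$. Then it is $C^1$ everywhere, with zero gradient on $K\cup Z$. To see this, apply the mean value theorem on the segment from a point to a nearest point of $K\cup Z$. We apply this fact to $u$, and then successively to its derivatives of order less than $m$.
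\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
If \eqref{eq:traj} holds, then $\underline\alpha(\|c(t)\|)\leq\kappa(\overline\alpha(\|c(0)\|))$, so $x^*$ is stable. Assume from now on that $x^*$ is stable.

\emph{Step 1: coordinates on the shells.} Apply Lemma \ref{lem:shells} to the monoid generated by the forward flow maps of the $f_i$. The resulting sets $K_n$ are compact. Put
\[
Z_n=M\setminus\inter K_{n+1},\qquad\Omega_n=\inter K_{n+1}\setminus K_n,
\]
with interiors taken in $M$. Flow maps of locally Lipschitz vector fields are open, so $\inter K_{n+1}$ is forward-invariant. Hence no integral curve leaves $Z_n$ in backward time.

Embed $M$ as a closed submanifold of some $\R^N$. For $n\geq0$, choose a smooth compactly supported $\chi_n\colon M\to[0,1]$ that equals $1$ on $K_{n+1}$. For $n<0$, put $\chi_n=\chi_0$. The maps $\chi_nf_i\colon M\to\R^N$ are Lipschitz for the Euclidean distance, uniformly in $i$. Extend them coordinatewise to $L_n$-Lipschitz vector fields $X_{n,i}$ on $\R^N$, where $L_n>0$ and $L_n=L_0$ for $n<0$.

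By uniqueness, an integral curve of $X_{n,i}$ through a point of $M$ is an integral curve of $\chi_nf_i$. It is therefore a nondecreasing reparametrization of part of an integral curve of $f_i$. So $K_n$ is forward-invariant and $Z_n$ is backward-invariant under $X_{n,i}$. Let $q_n$ be the function that Lemma \ref{lem:urysohn} assigns to $(K_n,Z_n)$. Since $X_{n,i}=f_i$ on $\Omega_n$,
\begin{equation}\label{eq:speed}
dq_n\cdot f_i\leq6L_n\quad\text{on }\Omega_n,\text{ for all }i.
\end{equation}

\emph{Step 2: the function $V$ in cases {\upshape(a)} and {\upshape(b)}.} In case (a), let $m=\infty$ and let $p$ be the unbounded rate of Lemma \ref{lem:profile}. In case (b), let $m=k$ and let $p$ be the constant $k+1$. Let $u_n$ be the $C^m$ extension of $\Theta\circ q_n$ given by Lemma \ref{lem:urysohn}.

Put $a_n=1$ for $n\geq0$. For $n<0$, choose $a_n\in(0,2^n]$ so small that the derivatives of $a_nu_n$ of order at most $\min\{m,|n|\}$ are bounded by $2^n$ on the ball of radius $|n|$ about $0$ in $\R^N$. Define
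\[
V=\sum_{n\in\Z}a_nu_n|_M,\qquad r_n=\sum_{j<n}a_j.
\]
The sum over $n<0$ converges locally uniformly together with its derivatives of each finite order at most $m$. The sum over $n\geq0$ is locally finite on $M$. So $V$ is $C^m$ and may be differentiated termwise. It vanishes on $\bigcap_nK_n$ and equals $r_n+a_nu_n$ on $K_{n+1}\setminus K_n$. By Lemma \ref{lem:shells}, it is positive definite.

\emph{Step 3: the system $\sigma$ in cases {\upshape(a)} and {\upshape(b)}.} Define $\sigma(0)=0$ and
\[
\sigma(r_n+a_nu)=6L_na_n\,s(u),\qquad n\in\Z,\ u\in[0,1].
\]
The sets $\Omega_n$ are disjoint, and $du_n$ vanishes on $M\setminus\Omega_n$. Off their union we thus have $dV\cdot f_i=0\leq\sigma(V)$. On $\Omega_n$, \eqref{eq:speed} gives
\[
dV\cdot f_i=a_n\Theta'(q_n)\,dq_n\cdot f_i\leq6L_na_n\,s(u_n)=\sigma(V).
\]

To estimate the modulus of $\sigma$ on an interval $[0,r_j]$, put $L=\max_{n<j}L_n$, which is finite. Let $y,y'\in[0,r_j]$ with $0<r=|y-y'|\leq1$. If both lie in one interval $[r_n,r_{n+1}]$, then $r\leq a_n\leq1$, and Lemma \ref{lem:profile}(2) gives
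\[
|\sigma(y)-\sigma(y')|\leq48L\,r\,p(\log(a_n/r))\leq48L\,\omega(r).
\]
Otherwise, each of $y,y'$ is either $0$ or within distance $r$ of an endpoint of its own interval, where $\sigma$ vanishes. Both values of $\sigma$ then lie in $[0,48L\,\omega(r)]$, and the same bound holds.

This is the regularity claimed in (a) and in (b). By Osgood's criterion, $\dot y=\sigma(y)$ has unique solutions. The points $r_n$ are equilibria, so solutions exist for all time and $\beta_t\leq\kappa$, where $\kappa$ is piecewise linear with $\kappa(r_n)=r_{n+1}$. Thus $\sigma$ is a stable scalar system. The comparison theorem, applied to each piece of a trajectory, gives \eqref{eq:traj}.

\emph{Step 4: case {\upshape(c)}.} The function $\sigma_*\geq0$ is smooth and vanishes exactly at $0$ and at the points $2^n$. So it is a stable scalar system. Let $\theta_n\colon\R\to(2^n,2^{n+1})$ be a solution of $6L_n\theta_n'=\sigma_*(\theta_n)$. It is an increasing bijection, and $\beta_t(\theta_n(q))=\theta_n(q+6L_nt)$.

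Define $u_n=2^{-n}\theta_n(q_n)-1$ on $\Omega_n$, extended by $0$ on $K_n$ and by $1$ on $Z_n$. It is continuous by Lemma \ref{lem:urysohn}(1). As before, $V=\sum_n2^nu_n$ is continuous and positive definite. It equals $\theta_n(q_n)$ on $\Omega_n$, it equals $2^n$ on the boundary of $K_n$ in $M$, and it is at most $2^n$ on $K_n$.

If $c(0)$ lies in $x^*$ or on the boundary of some $K_n$, then \eqref{eq:traj} follows from invariance. Otherwise $c(0)\in\Omega_n$ for some $n$. If $c(t)\in K_n$, then $V(c(t))\leq2^n\leq\beta_t(V(c(0)))$. If not, then $c$ stays in $\Omega_n$ up to time $t$, and \eqref{eq:speed} gives $q_n(c(t))\leq q_n(c(0))+6L_nt$. Applying $\theta_n$ gives \eqref{eq:traj}.
\end{proof}

\begin{rmk}\label{rmk:local}
Suppose that $x^*$ is only stable in the local $\varepsilon$--$\delta$ sense. Multiply the $f_i$ by a smooth compactly supported function $M\to[0,1]$ that equals $1$ near $x^*$. For the new family, the supremum of $\|c(t)\|$ over all $t$ and all trajectories with $\|c(0)\|\leq r$ is finite, is nondecreasing in $r$, and tends to $0$ with $r$. It is therefore bounded by a class $\K$ function. Theorem \ref{thm:smooth} applies, and its inequalities hold for the original family on a neighborhood of $x^*$.
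\end{rmk}

\section{Sharpness of the Converse}\label{sec:sharp}

The three cases of Theorem \ref{thm:smooth} trade the regularity of $V$ against that of $\sigma$. We show that this trade is forced, even for one smooth vector field in the plane.

\begin{thm}\label{thm:sharp}
There is a complete $C^\infty$ vector field on $\R^2$, with flow $\phi$, for which the origin is a stable equilibrium and the following holds. Let $V\colon\R^2\to\Rplus$ be continuous and vanish exactly at the origin. Let $\sigma$ be a stable scalar system with $V\circ\phi_t\leq\beta_t\circ V$ for all $t\geq0$. Then on every interval $(0,\varepsilon)$:
\begin{enumerate}[\upshape(a)]
\item if $V$ is $C^\infty$, then $\sigma$ is not locally Lipschitz;
\item if $V$ is locally H\"older, then $\sigma$ is not everywhere differentiable;
\item $\sigma$ takes a positive value.
\end{enumerate}
\end{thm}

The example is a particle in a potential with infinitely many wells. It gains energy between consecutive members of a nested sequence of homoclinic loops. We will show that $V$ must be constant on one of the loops. At the saddle of that loop, $V$ is then constant on one half of the unstable manifold and larger on the other half. A smooth function of this kind is flat at the saddle, and so it grows too fast along the outgoing orbit.

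\begin{example}[Nested homoclinic loops]\label{ex:loops}
Define a smooth function on $\R$ by
\[
U(x)=x^2e^{1/x}\quad(x<0),\qquad U(0)=0,\qquad U(x)=e^{-1/x}\big(2+\cos(2/x)\big)\quad(x>0).
\]
For $x<0$ we have $U'<0$, and $U\to\infty$ as $x\to-\infty$. For $x>0$, in the variable $\rho=1/x$,
\[
dU/d\rho=-e^{-\rho}(2+\cos2\rho+2\sin2\rho).
\]
Since $\sqrt5>2$, this has exactly two zeros in each period of length $\pi$, and both are simple. Fix a local maximum $x_0>0$ of $U$. The local maxima in $(0,x_0]$ are the points $x_n$ with $1/x_n=1/x_0+n\pi$, for $n\geq0$. They are nondegenerate, and their values are $e_n=e^{-n\pi}U(x_0)$. Consecutive maxima are separated by exactly one critical point, which is a minimum. Consequently $U<e_n$ on $[0,x_n)$, and
\begin{equation}\label{eq:critical}
\text{every critical value of $U$ on $(-\infty,x_{n-1})$ is at most $e_n$}\qquad(n\geq1).
\end{equation}
Modify $U$ on $(x_0+1,\infty)$ so that it stays smooth and positive and tends to $\infty$.

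Put $H(x,y)=\frac12y^2+U(x)$, and define
\[
D_n=\{H\leq e_n,\ x\leq x_n\},\qquad\Gamma_n=\{H=e_n,\ x\leq x_n\},\qquad z_n=(x_n,0).
\]
Then $D_n$ is a closed topological disc with boundary $\Gamma_n$. We have $D_{n+1}\subseteq\inter D_n$ and $\bigcap_nD_n=\{0\}$. For the Hamiltonian flow of $H$, the curve $\Gamma_n$ consists of the saddle $z_n$ and one homoclinic orbit.

Choose a smooth $\mu\geq0$ whose zero set is exactly the closed set $\{0\}\cup\bigcup_n\Gamma_n\cup(\R^2\setminus D_0)$. The vector field is
\[
\dot x=y,\qquad\dot y=-U'(x)+\mu(x,y)\,y.
\exmath{\dot H=\mu y^2\geq0}
\]
Each $\Gamma_n$ is still a homoclinic loop, so each $D_n$ is invariant. Outside $D_0$ the proper function $H$ is conserved. Hence the vector field is complete. Also $\sup\{|\phi_t(z)|:|z|\leq r,\ t\geq0\}$ is finite and tends to $0$ with $r$, so the origin is stable.

The point $z_n$ is a hyperbolic saddle with eigenvectors $(1,\pm\sqrt{-U''(x_n)})$. Its local stable and unstable manifolds are therefore $C^\infty$ graphs over the $x$-axis. Their halves in $\{x<x_n\}$ lie in $\Gamma_n$, and their other halves lie outside $D_n$.
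\end{example}

\begin{lem}\label{lem:limit}
Let $n\geq1$ and $G_n=\{z\in\inter D_{n-1}:H(z)>e_n\}$. The forward limit set of every point of $G_n$ is $\Gamma_{n-1}$.
\end{lem}

\begin{proof}
The orbit of $z\in G_n$ stays in $\inter D_{n-1}$, and $H$ is nondecreasing along it with a limit $h\in(e_n,e_{n-1}]$. The limit set $\Lambda$ is a nonempty compact invariant subset of $D_{n-1}\cap\{H=h\}$.

Suppose that $h<e_{n-1}$. Then $\Lambda\subseteq\inter D_{n-1}\setminus D_n$, where $\mu>0$. Since $\dot H=0$ on $\Lambda$, we get $y=0$ there, and invariance then gives $U'(x)=0$. So $h$ is a critical value of $U$ on $(-\infty,x_{n-1})$, which contradicts \eqref{eq:critical}.

Hence $\Lambda\subseteq\Gamma_{n-1}$, and $\Lambda$ is either $\Gamma_{n-1}$ or $\{z_{n-1}\}$. In the second case the orbit would enter the local stable manifold of $z_{n-1}$. This is impossible, since that manifold does not meet $\inter D_{n-1}$.
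\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Take the vector field of Example \ref{ex:loops}. We may assume $\varepsilon<V(z_0)$. There is an $r\in(0,\varepsilon)$ with $\sigma(r)\leq0$. Otherwise solutions starting arbitrarily near $0$ would reach $\varepsilon/2$, and $\sigma$ would not be stable. Fix any such $r$.

We have $\beta_t(r)\leq r$, so $K=\{V\leq r\}$ is a closed forward-invariant neighborhood of the origin. It does not contain $\Gamma_0$. Let $n\geq1$ be least with $\Gamma_n\subseteq K$. If $K$ met $G_n$, it would contain $\Gamma_{n-1}$ by Lemma \ref{lem:limit}. So $V>r$ on $G_n$. Increasing $|y|$ slightly moves any point of $\Gamma_n$ into $G_n$, so $V=r$ on $\Gamma_n$ by continuity.

Since $z_n$ is an equilibrium, $r=V(z_n)\leq\beta_t(r)\leq r$. Thus $\sigma(r)=0$. As $r$ was an arbitrary point with $\sigma(r)\leq0$, this also shows that
\begin{equation}\label{eq:nonneg}
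\sigma\geq0\quad\text{on }(0,\varepsilon).
\end{equation}

Parametrize the local unstable manifold of $z_n$ by a smooth curve $\zeta(\xi)$ whose first coordinate is $x_n+\xi$. For small $\xi\leq0$ it lies in $\Gamma_n$. For small $\xi>0$ it lies in $\inter D_{n-1}\setminus D_n$ and has $y>0$. Along this half, $H$ increases strictly from its limit $e_n$, so $\zeta(\xi)\in G_n$. Therefore $v(\xi)=V(\zeta(\xi))-r$ satisfies, near $0$,
\begin{equation}\label{eq:onesided}
v(\xi)=0\quad(\xi\leq0),\qquad v(\xi)>0\quad(\xi>0).
\end{equation}
For small $\xi_0>0$, write $\phi_{-t}(\zeta(\xi_0))=\zeta(\xi_t)$. By hyperbolicity, $0<\xi_t\leq Ce^{-\lambda t}$ for $t\geq0$, where $\lambda>0$ depends only on $n$.

Suppose now that for some $L\geq0$ and $b>0$,
\begin{equation}\label{eq:linear}
\sigma(r')\leq L(r'-r)\quad\text{for all }r'\in[r,r+b].
\end{equation}
Choose $\xi_0$ with $0<v(\xi_0)<b$. We claim that
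\begin{equation}\label{eq:lower}
v(\xi_t)\geq e^{-Lt}v(\xi_0)\quad\text{for all }t\geq0.
\end{equation}
If not, then $e^{Lt}v(\xi_t)<v(\xi_0)<b$ for some $t$. By Gr\"onwall's inequality, the solution of the scalar system from $r+v(\xi_t)$ stays in $[r,r+b)$ up to time $t$, and
\[
r+v(\xi_0)=V(\phi_t(\zeta(\xi_t)))\leq\beta_t(r+v(\xi_t))\leq r+e^{Lt}v(\xi_t)<r+v(\xi_0).
\]
This contradiction proves \eqref{eq:lower}. We apply it three times.

(a) If $\sigma$ is Lipschitz near $r$, then \eqref{eq:linear} holds for some $L$. If $V$ is $C^\infty$, then $v$ vanishes to infinite order at $0$, by \eqref{eq:onesided}. So $v(\xi_t)=O(e^{-j\lambda t})$ for every $j$, which contradicts \eqref{eq:lower}.

(b) If $\sigma$ is differentiable at $r$, then $\sigma'(r)=0$ by \eqref{eq:nonneg}. So for every $L>0$, \eqref{eq:linear} holds with a suitable $b$. If $V$ is H\"older with exponent $\theta>0$ near $z_n$, then $v(\xi_t)=O(e^{-\theta\lambda t})$. This contradicts \eqref{eq:lower} for $L<\theta\lambda$.

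(c) If $\sigma\leq0$ on $(0,\varepsilon)$, then \eqref{eq:linear} holds with $L=0$. But $v(\xi_t)\to0$ by continuity, which contradicts \eqref{eq:lower}.
\end{proof}

\begin{rmk}
In the converse setting of Example \ref{ex:germs}, this vector field is a $T$-complete system with a stable equilibrium. By (c) it has no $0_R$-Lyapunov morphism. So the hypothesis on suprema cannot simply be deleted from \cite[Theorem 7.7]{CLT2}, and a change of target system, as in Theorem \ref{thm:top}, is needed. By (a), with $R=\Rplus$ and its usual order, there is no converse for smooth vector fields in which $V$ and a stable $\sigma$ are both smooth maps.
\end{rmk}

\end{document}
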